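# A short proof of the sketching theorem for stochastic valuation functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of approximating the expected value of a function of independent item values by discretizing each item's distribution separately. Vojnović and Wang proved that, for monotone subadditive or submodular functions that are weakly homogeneous, supports of size $O(k\log k)$ give a constant-factor approximation on all sets of at most $k$ items. We give a short, self-contained proof of their theorem, for the same algorithm and the whole range of parameters. It compares the original and discretized values directly, using a single lemma. The resulting bounds are also stronger: the limiting approximation factor drops from $4\eta$ to $\eta$, where $\eta$ is the homogeneity tolerance, and no condition on the atoms of the distributions is needed.

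## 1 Introduction

Choosing a team, a list of recommendations or a slate of ads requires comparing sets of items whose individual values are uncertain. A standard model assigns to a subset $S$ of $\Omega=\{1,\dots,n\}$ the value

$$u(S)=\mathbb E[f(X_S)].$$

Here $X_1,\dots,X_n$ are independent, and $X_S$ is the vector $X$ with its coordinates outside $S$ set to zero. Direct evaluation involves the product of the supports of the items in $S$. It is therefore useful to replace each $X_i$ by a variable $Y_i$ with small support, provided that $v(S)=\mathbb E[f(Y_S)]$ stays close to $u(S)$.

Vojnović and Wang (2022) proposed such a discretization, with parameters $\epsilon,a\in(0,1)$. Their main result (Theorem 3.3) concerns a monotone, subadditive or submodular function $f$ that is weakly homogeneous with degree $d$ and tolerance $\eta$. It states that if every atom of every $X_i$ has mass at most $\Delta<\epsilon$, then for $|S|\le k$,

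$$\frac12(1-\epsilon)^{k-1}(1-\Delta/\epsilon)\,v(S)\le u(S)\le 2\eta\,\frac{1+a^dk/\epsilon-\Delta/\epsilon}{(1-\epsilon)^k(1-\Delta/\epsilon)^2}\,v(S).\tag{1}$$

The purpose of this paper is to prove (1) more simply.

### 1.1 Summary of contributions

Without any assumption on atoms, we show that

$$\frac{v(S)}{1+k\epsilon}\le u(S)\le\frac{\eta}{1-\epsilon}\Big(1+k\epsilon+\frac{ka^d}{\epsilon}\Big)v(S).\tag{2}$$

This implies (1) for every admissible choice of the parameters.

The original proof passes through two intermediate families of random variables, three auxiliary set functions and four comparison lemmas. It also invokes a result of Asadpour and Nazerzadeh (2016). Our proof has one lemma and no intermediate distributions, and it uses no outside result.

Call an item a *tail* item if its value exceeds its $(1-\epsilon)$-quantile, and a *core* item otherwise. The lemma says that the joint value of the core, plus the individual values of the tail items, is in expectation within a factor $1+k\epsilon$ of the value of the whole set. The algorithm preserves the expected tail term exactly, so only the cores remain to be compared, and this is done coordinate by coordinate.

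### 1.2 Related work

Sketches of general submodular and subadditive set functions were studied by Goemans et al. (2009) and Badanidiyuru et al. (2012). For stochastic valuations, Kleinberg and Raghu (2018) summarized items by test scores. Sekar et al. (2021) used such scores to obtain an $O(\log k)$-approximate sketch under an extended diminishing returns condition.

The closest work is Vojnović and Wang (2022), whose proof of (1) is the only earlier one that we know. Its latest arXiv revision states the same bound as Theorem 3.1 and uses the same four lemmas. The algorithm is theirs. We also take from their analysis the split at the quantiles, the subadditive upper bound, and the use of homogeneity to pay for rounding. We depart from it in bounding the *sum* of the core and tail terms, by leaving out one item at a time. They work with the maximum of the two terms, which costs a factor of 2 in each direction.

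Mehta et al. (2020) earlier combined tail compression, removal of small values and geometric rounding, with thresholds common to all items, in an approximation scheme for the expected maximum. The core–tail decomposition is familiar from mechanism design, through Li and Yao (2013), Babaioff et al. (2014) and, for subadditive valuations, Rubinstein and Weinberg (2015). For the sum of the $k$ largest values, Liu (2026) uses a leave-one-out identity to compare the objective with a threshold-plus-surplus proxy.

### 1.3 Organization of the paper

Section 2 fixes the model. Section 3 recalls the algorithm, and states and discusses the guarantee. Section 4 concludes. The complete proof of (1) and (2) is in Appendix A.1.

## 2 Problem formulation

The item values $X_1,\dots,X_n$ are independent and nonnegative, with distribution functions $P_1,\dots,P_n$. The valuation function $f:\mathbb R_+^n\to\mathbb R_+$ is measurable and monotone, meaning that $f(x)\le f(y)$ whenever $x\le y$ coordinate-wise. We write $f_i(t)=f(te_i)$ for the value of item $i$ alone, where $e_i$ is the $i$-th basis vector.

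Throughout, $k$ is a positive integer. A set function $w$ is an *$\alpha$-sketch* of $u$ if $w(S)\le u(S)\le\alpha w(S)$ whenever $|S|\le k$.

**Function classes and their properties** Let $\vee$ and $\wedge$ denote the coordinate-wise maximum and minimum. The function $f$ is *subadditive* if $f(x+y)\le f(x)+f(y)$ for all $x,y$. It is *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ for all $x,y$. Either property gives

$$f(x\vee y)\le f(x)+f(y),\tag{3}$$

the first because $x\vee y\le x+y$, and the second because $f\ge0$.

The function $f$ is *weakly homogeneous* over $[0,1]$, with degree $d$ and tolerance $\eta>0$, if

$$(\theta/\eta)f(x)\le f(\theta x)\le\theta^df(x)\quad\text{for all }x\text{ and all }\theta\in[0,1].\tag{4}$$

Taking $\theta=1$ shows that $\eta\ge1$, apart from the trivial case $f\equiv0$, which we exclude.

## 3 Algorithm and approximation guarantees

### 3.1 Distribution discretization algorithm

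Fix $\epsilon,a\in(0,1)$ and let $\tau_i=\inf\{x:P_i(x)\ge1-\epsilon\}$. For every distribution, this quantile satisfies

$$\mathbb P(X_i>\tau_i)\le\epsilon\le\mathbb P(X_i\ge\tau_i).\tag{5}$$

Algorithm 1 of Vojnović and Wang (2022) outputs the distribution of the following function $Y_i$ of $X_i$.

- **Lower end.** If $X_i\le a\tau_i$, then $Y_i=0$.
- **Middle part.** If $a\tau_i<X_i\le\tau_i$, then $Y_i$ is the largest of the points $a\tau_i/(1-\epsilon)^j$, $j=0,1,\dots$, that is strictly below $X_i$. Thus $(1-\epsilon)X_i\le Y_i\le X_i$.
- **Upper end.** If $X_i>\tau_i$, then $Y_i=h_i$, where $f_i(h_i)=\mathbb E[f_i(X_i)\mid X_i>\tau_i]$. Thus $f_i(Y_i)\ge f_i(\tau_i)$.

If the last case has probability zero, set $h_i=\tau_i$. Otherwise the algorithm presupposes that $h_i$ exists, and so do we. The variables $Y_i$ are independent, and the sketch function is $v(S)=\mathbb E[f(Y_S)]$.

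The original description writes $f(t)=f(t,0,\dots,0)$ for the value of any single item, tacitly identifying the functions $f_i$. When they coincide, the rule above is exactly the original one. When they differ, each item must use its own $f_i$, since otherwise (1) is false (Appendix A.3). We assume no symmetry of $f$.

### 3.2 Approximation guarantees

**Theorem 3.1.** *Let $f$ be monotone, subadditive or submodular, and weakly homogeneous over $[0,1]$ with degree $d$ and tolerance $\eta$. Let $\epsilon,a\in(0,1)$. Then every $S\subseteq\Omega$ with $|S|\le k$ satisfies*

$$\frac{v(S)}{1+k\epsilon}\le u(S)\le\frac{\eta}{1-\epsilon}\Big(1+k\epsilon+\frac{ka^d}{\epsilon}\Big)v(S).$$

*In particular, (1) holds for every $\Delta\in[0,\epsilon)$.*

The proof is in Appendix A.1. Its main step charges the core value and the individual tail values to the value of $S$ and the values of the sets $S\setminus\{i\}$, one for each tail item $i$. Item $i$ is in the tail with probability at most $\epsilon$, independently of the other items, and this produces the term $k\epsilon$. The factor $\eta/(1-\epsilon)$ pays for rounding the middle part, and $ka^d/\epsilon$ pays for discarding the lower end. The lower bound does not use homogeneity.

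**Corollary 3.1.** *In Theorem 3.1, suppose that $d>0$, and take $\epsilon=c/k$ and $a=\epsilon^{2/d}$ for some $c\in(0,1)$. Then $v/(1+c)$ is an $\alpha$-sketch of $u$ with*

$$\alpha=\eta\,\frac{(1+c)(1+2c)}{1-c},$$

*and each $Y_i$ has support size at most $2+\lceil (2k/(cd))\log(k/c)\rceil$.*

The proof is in Appendix A.2. As $c\to0$, the factor tends to $\eta$, whereas (1) with $\Delta=0$ gives $4\eta$. The maximum, the sum of a fixed number of largest values, and $(\sum_i x_i^r)^{1/r}$ for $r\ge1$ all have $d=\eta=1$. For these functions, supports of size $O(k\log k)$ therefore achieve any fixed factor greater than 1.

**Distributions with arbitrary point masses** To handle large atoms, Vojnović and Wang (2022) modify the sketch by decomposing each distribution into a mixture. Theorem 3.1 shows that the unmodified sketch already covers this case.

**The role of the tolerance** The factor $\eta$ cannot be removed from Theorem 3.1. Take $n=1$, with $f(x)=x$ for $x<1$ and $f(x)=\eta x$ for $x\ge1$. This function is monotone and submodular, and it satisfies (4) with $d=1$. If $X_1\equiv1$, then $u(\{1\})=\eta$ and $v(\{1\})<1$, for all $\epsilon$ and $a$.

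## 4 Conclusion

The sketching theorem of Vojnović and Wang follows from one core–tail estimate, applied to both the original and the discretized values. The same argument sharpens the approximation factor and removes the restriction on atoms. It does not settle whether supports of order $k\log k$ are necessary.

## A Proofs and additional details

### A.1 Proof of Theorem 3.1

Fix $S$ with $|S|\le k$. Let $T=\{i\in S:X_i>\tau_i\}$ be the tail and $C=S\setminus T$ the core. By the choice of $h_i$, the tail contribution is the same before and after discretization:

$$M:=\mathbb E\sum_{i\in T}f_i(X_i)=\mathbb E\sum_{i\in T}f_i(Y_i).$$

**Lemma A.1.** *For both $Z=X$ and $Z=Y$,*

$$\mathbb E f(Z_S)\le\mathbb E f(Z_C)+M\le(1+k\epsilon)\,\mathbb E f(Z_S).$$

**Proof** For every outcome,

$$f(Z_S)\le f(Z_C)+\sum_{i\in T}f_i(Z_i)\le f(Z_S)+\sum_{i\in T}f(Z_{S\setminus\{i\}}).$$

The first inequality follows from (3). The second is an equality if $T$ is empty. If $T=\{i_1,\dots,i_m\}$, it holds term by term by monotonicity, because

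$$C\subseteq S\setminus\{i_1\},\qquad \{i_j\}\subseteq S\setminus\{i_{j+1}\}\ \text{ for } j<m,\qquad \{i_m\}\subseteq S.$$

Now take expectations. The event $\{i\in T\}$ has probability at most $\epsilon$ and is independent of $Z_{S\setminus\{i\}}$. Hence the last sum has expectation at most $\epsilon\sum_{i\in S}\mathbb E f(Z_{S\setminus\{i\}})\le k\epsilon\,\mathbb E f(Z_S)$. ∎

**Lower bound** Since $Y_C\le X_C$, the lemma gives

$$v(S)\le\mathbb E f(Y_C)+M\le\mathbb E f(X_C)+M\le(1+k\epsilon)\,u(S).$$

**Upper bound** Put $t_i=(1-\epsilon)\tau_i$. Every $i\in C$ satisfies $(1-\epsilon)X_i\le\max\{Y_i,at_i\}$. So (4), monotonicity and (3) give

$$\frac{1-\epsilon}{\eta}f(X_C)\le f\big((1-\epsilon)X_C\big)\le f(Y_C)+a^d\sum_{i\in S}f_i(t_i).$$

For $i\in S$, we have $f(Y_S)\ge f_i(Y_i)\ge f_i(t_i)$ whenever $X_i\ge\tau_i$. Indeed, $Y_i\ge t_i$ if $X_i=\tau_i$, and $f_i(Y_i)\ge f_i(\tau_i)$ if $X_i>\tau_i$. By (5), this yields $f_i(t_i)\le v(S)/\epsilon$. Applying the lemma first to $X$ and then to $Y$, and using $(1-\epsilon)/\eta\le1$, we obtain

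$$\frac{1-\epsilon}{\eta}\,u(S)\le\mathbb E f(Y_C)+M+\frac{ka^d}{\epsilon}\,v(S)\le\Big(1+k\epsilon+\frac{ka^d}{\epsilon}\Big)v(S).$$

This proves (2).

**Recovering the original constants** Let $\rho=1-\Delta/\epsilon\in(0,1]$ and $b=ka^d/\epsilon$. Since $1+\epsilon\le\min\{2,1/(1-\epsilon)\}$, we have

$$1+k\epsilon\le(1+\epsilon)^k\le\frac{2}{(1-\epsilon)^{k-1}}.$$

Together with $\rho\le1$, this turns the lower bound of (2) into that of (1). It also gives

$$1+k\epsilon+b\le(1+k\epsilon)(1+b)\le\frac{2}{(1-\epsilon)^{k-1}}\cdot\frac{\rho+b}{\rho^2},$$

which turns the upper bound of (2) into that of (1). ∎

### A.2 Proof of Corollary 3.1

Substitute $k\epsilon=ka^d/\epsilon=c$ and $1-\epsilon\ge1-c$ in (2). The support of $Y_i$ is contained in a set consisting of $0$, $h_i$ and $\lceil\log(1/a)/\log(1/(1-\epsilon))\rceil$ grid points. The size bound follows from $\log(1/(1-\epsilon))\ge\epsilon$. ∎

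### A.3 The single-item convention

This example justifies the reading of the algorithm in Section 3.1, and is not used in the proof. Let $f(x)=x_1+\sqrt{x_2}$, which is monotone and subadditive, with $d=1/2$ and $\eta=1$. Let $\mathbb P(X_i>x)=x^{-\beta}$ for $x\ge1$ and $i=1,2$, where $\beta>1$. Then

$$u(\{2\})=\frac{\beta}{\beta-1/2}\le2.$$

If $h_2$ were computed from $f_1$ rather than $f_2$, it would equal $\beta\tau_2/(\beta-1)$. We would then have $v(\{2\})\ge\epsilon\sqrt{h_2}\to\infty$ as $\beta\downarrow1$, contradicting the lower bound in (1).
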